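\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mm}{\mathfrak m}

\title{A Proof of the Staircase Phenomenon: $\epsilon$-rank and Best Approximation in Neural Network Training Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Zhao and Zhu observed that the loss of a neural network falls in steps during training, and that the falls coincide with increases of the $\epsilon$-rank of its neuron functions. We prove this \textit{staircase phenomenon}, with arbitrarily many stairs, for two-layer sigmoidal networks of large width $n$. All weights and biases are trained by gradient flow from Gaussian Xavier initialization. For the error function activation and a class of targets containing $\arctan x$ and $\operatorname{sign}(x)|x|^\alpha$, $0<\alpha<1$, we determine the whole staircase. On the $k$-th stair the $\epsilon$-rank exceeds its initial value by exactly $k$, and the network is the best approximation of the target by a linear function and $k$ dilates of the activation. The first plateau has length of order $n/\log n$. Each later one has a random length of order $n/\log^2n$ with an explicit limit law, and each fall takes time of order one. For $\tanh$ networks we obtain any prescribed number of stairs for slowly varying targets. No assumption is made on the trajectory or on the loss landscape.
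\end{abstract}

\section{Introduction}
The training loss of a neural network often stays almost constant for a long time and then drops abruptly. To explain such a curve one has to say what the network computes on a plateau, how long it stays there, and what changes when it leaves.

Yang, Zhao and Zhu \cite{YZZ} approached these questions from numerical analysis. They treat the last hidden neurons as basis functions and count the eigenvalues of their Gram matrix above a tolerance $\epsilon$. In their experiments this $\epsilon$-rank climbs a staircase while the loss descends one. They prove that a network of $\epsilon$-rank $p$ with bounded output weights has error at least $\operatorname{dist}(f,\mathcal F_p)-O(\sqrt\epsilon)$, where $\mathcal F_p$ is the class of networks of width $p$; see also \cite{TYZZ}. This bound concerns a fixed network. It leaves open whether training produces stairs, and whether it ever comes close to the bound.

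Plateaus have been studied since the work of Saad and Solla on error function networks \cite{SS}. Jacot et al.\ \cite{Jacot} proposed that training from vanishing initialization moves from saddle to saddle. Long sequences of plateaus have been established where the features decouple, for example in diagonal linear networks \cite{PF}, in ReLU networks on orthogonal data \cite{Town}, and for sparse or orthogonal targets in high dimension \cite{ABM,Ren}. Kunin et al.\ \cite{AGF} describe a general alternation between the slow growth of dormant neurons and the fast relaxation of active ones, and prove it for diagonal linear networks. We use their picture and terminology. For $\tanh$-like activations initialized below the Xavier scale, Chen, Luo and Wang \cite{CLW} follow training up to the plateau after the linear fit, and discuss its end heuristically. A hierarchy of plateaus caused by unequal learning rates is studied in \cite{BMZ,GM}.

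For sigmoidal networks in low dimension the neurons are strongly correlated, and each new neuron displaces all the earlier ones. Every fall of the loss is then a global nonconvex problem, whose trajectory might stop at a bad local minimum or escape to infinity \cite{Flat}. At the Xavier scale there is a second difficulty: the small neurons together produce an output of order one, and they all move at every fall. We overcome both difficulties and prove the following statement.

\medskip
\textit{\textbf{Staircase theorem}: For positive mixtures of sigmoids as in Section~\ref{sec:main}, a wide network gains one unit of $\epsilon$-rank at each fall of the loss after the linear fit. Between two falls it rests at a best approximation of the target.}
\medskip

Our contributions are the following.
\begin{itemize}
\item[1.] \textbf{A proof of the staircase phenomenon.} We obtain arbitrarily many simultaneous steps of the loss and the $\epsilon$-rank. To our knowledge, this is the first such result for a fully trained sigmoidal network with standard initialization.
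\item[2.] \textbf{The heights of the stairs.} They are the successive errors of best nonlinear approximation. In particular, training reaches arbitrarily small loss as $n\to\infty$.
\item[3.] \textbf{The lengths of the stairs.} Their joint limit law is an explicit function of a Poisson process, which comes from the extreme initial weights.
\end{itemize}

Section~\ref{sec:main} states the results. Section~\ref{sec:heights} analyzes the approximation problems that determine the stairs, and Section~\ref{sec:dyn} shows that training passes through them. Section~\ref{sec:tanh} treats $\tanh$, and the last section discusses the scope of the results.

\section{Staircase Phenomenon}\label{sec:main}
\subsection{Preliminary}
Let $x=(x_1,x')\in\R^d$ be a random input, and write $\ip uv=\E[u(x)v(x)]$ and $\|u\|^2=\ip uu$. One coordinate of $x'$ may be the constant $1$, which gives the neurons biases. The vector $x'$ may also be absent. We consider
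\[
u(x)=\sum_{j=1}^n a_j\sigma(w_j\cdot x),\qquad \mathcal L(u)=\tfrac12\|f-u\|^2 .
\]
The neurons $z_j=(a_j,w_j)\in\R^{1+d}$ follow the gradient flow
\begin{equation}\label{eq:gf}
\dot z_j=-\nabla_{z_j}\mathcal L,\qquad z_j(0)\sim N\big(0,\tfrac{s^2}{n}I\big)\ \text{ independently}.
\end{equation}
Here $s>0$ is fixed; the scaling of \cite{Glorot} corresponds to $s^2=2$. Except in Theorem~\ref{thm:tanh} and Section~\ref{sec:tanh}, the activation is the normalized error function $\sigma(t)=\int_0^te^{-\tau^2}\dd\tau$. Like $\tanh$, it equals $t-t^3/3+O(t^5)$.

\begin{definition}[\cite{YZZ}]
The \textbf{$\epsilon$-rank} $r_\epsilon(M_u)$ is the number of eigenvalues larger than $\epsilon$ of the Gram matrix $(M_u)_{ij}=\ip{\sigma(w_i\cdot x)}{\sigma(w_j\cdot x)}$.
\end{definition}

We make three assumptions on the data.
\begin{itemize}
\item[(A1)] $x$ has moments of all orders and $\E xx^T$ is invertible. The coordinate $x_1$ is independent of $x'$ and has an even log-concave density $\rho$.
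\item[(A2)] $f(x)=\int_0^\infty\sigma(vx_1)\dd\mu(v)$, where $\mu\ne0$ is a positive measure with $\int\min(v,1)\dd\mu<\infty$, and the image of $\mu$ under $v\mapsto\log v$ has a log-concave density.
\item[(A3)] The slope $c_0=\ip f{x_1}/\|x_1\|^2$ of the best linear fit is at most $4\sqrt3\,s^2$.
\end{itemize}

\begin{example}
Uniform inputs on a centered cube and standard Gaussian inputs satisfy (A1), with or without biases. Since \eqref{eq:gf} is rotation invariant, the direction of $x_1$ need not be known. Assumption (A2) holds for the odd primitive of $(1+x_1^2)^{-p}$, $p>0$, where $\dd\mu\propto v^{2p-2}e^{-v^2}\dd v$. This includes $\arctan x_1$ and $\operatorname{arsinh}x_1$. It also holds for $\operatorname{sign}(x_1)|x_1|^\alpha$, $0<\alpha<1$, where $\dd\mu\propto v^{-\alpha-1}\dd v$. For $s^2=2$, (A3) allows slopes up to $13.8$.
\end{example}

\subsection{Staircase Theorems}
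\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For each $k\ge0$, the loss has a unique minimizer $u_k$ among the functions
\begin{equation}\label{eq:class}
cx_1+\sum_{j=1}^ka_j\sigma(v_jx_1),\qquad c,a_j,v_j\in\R,
\end{equation}
and $E_k=\mathcal L(u_k)$ decreases strictly to $0$.

Fix $K\ge1$. There are $\epsilon_K,\varrho>0$ with the following property. Let $t_0=0$, and let $t_k$ be the first time by which $k$ different neurons have reached the norm $\varrho$. Then, as $n\to\infty$:
\begin{itemize}
\item[(i)] Let $0<\epsilon<\epsilon_K$ and $0\le k\le K$, let $b_n\to\infty$ arbitrarily slowly, and put $I_k=[t_k+b_n,\,t_{k+1}-b_n]$. Then
\[
\mathbb P\big(r_\epsilon(M_{u(t)})=d+k\text{ for all }t\in I_k\big)\to1,\qquad \sup_{t\in I_k}\|u(t)-u_k\|\to0\ \text{in probability}.
\]
\item[(ii)] In distribution,
\[
\frac{\log n}{n}\,t_1\to\tau_*,\qquad \frac{\log^2n}{n}\,(t_{k+1}-t_k)_{k=1}^K\to(\Delta_k)_{k=1}^K .
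\]
The constant $\tau_*>0$ and the random variables $\Delta_k\in(0,\infty)$ are defined in Section~\ref{sec:limit}.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:tanh}
Let $\sigma=\tanh$ and assume (A1). Let $\mu$ be a finite positive measure on $(0,1]$ with infinite support. For every $K$ there is $\delta_K>0$ such that (i) and (ii) hold for every target
\[
f(x)=\alpha\int\tanh(\sqrt\delta\,vx_1)\dd\mu(v),\qquad \alpha>0,\quad 0<\delta\le\delta_K,
\]
that satisfies (A3). Here $u_k$ is the unique minimizer in \eqref{eq:class} subject to $a_j,v_j\ge0$, and $\mathcal L(u_0)>\dots>\mathcal L(u_{K+1})$.
\end{theorem}

\begin{remark}
For $d=1$ in Theorem~\ref{thm:main}, the stair of $\epsilon$-rank $p=k+1$ satisfies
\[
\operatorname{dist}(f,\mathcal F_p)\le\|f-u_k\|\le\operatorname{dist}(f,\mathcal F_{p-1}),
\]
because a linear function is a limit of single neurons. Thus training attains the lower bound of \cite{YZZ} on every stair, up to one neuron.
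\end{remark}

\begin{remark}
The loss is monotone and $K$ is arbitrary. Hence, in Theorem~\ref{thm:main}, the loss at time $\tau n/\log n$ tends in probability to $E_0$ if $0<\tau<\tau_*$, and to $0$ if $\tau>\tau_*$.
\end{remark}

\section{Heights of the Stairs}\label{sec:heights}
The many small neurons will act as one linear function. We therefore study
\[
F_k(\xi)=\tfrac12\Big\|f-c\cdot x-\sum_{j=1}^ka_j\sigma(w_j\cdot x)\Big\|^2,\qquad \xi=(c,z_1,\dots,z_k).
\]
Let $\mathcal R$ change the sign of the components $c',w_j'$ that multiply $x'$. Since $f$ is odd and the law of $x$ is invariant under $x_1\mapsto-x_1$, we have $F_k\circ\mathcal R=F_k$. We call the fixed points of $\mathcal R$ \emph{axial}, and at such points we treat $x,c,w_j$ as scalars. Let $E_k^+$ be the infimum of $F_k$ over axial points with $a_j,w_j\ge0$. The falls of the loss will be governed by the \emph{axial flow}
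\begin{equation}\label{eq:axial}
\dot c=-P(c)\,\partial_cF_k,\qquad \dot z_j=-\nabla_{z_j}F_k,\qquad P(c)=2\sqrt{s^4+c^2}.
\end{equation}

Sections~\ref{sec:zeros} and~\ref{sec:unique} adapt classical methods for Chebyshev systems and optimal quadrature \cite{KS,Braess}. In particular, deriving uniqueness from total positivity, a convexity condition and continuation follows Braess and Dyn \cite{BD}. Total positivity was recently applied to a related landscape in \cite{MMD}. We give full proofs of the versions needed here.

\subsection{Counting Zeros}\label{sec:zeros}
For $0<w_1<\dots<w_k$ put $\phi_j=\sigma(w_jx)$, $D=x\frac{\mathrm d}{\mathrm dx}$ and $V=\operatorname{span}\{x,\phi_j,D\phi_j:j\le k\}$. Let $V_j$ be the span with $D\phi_j$ omitted. For an odd function $h$, let $Z(h)$ count its zeros in $(0,\infty)$ with multiplicity, and put
\[
g_h(v)=\ip h{\sigma(v\,\cdot)},\qquad \hat g_h(y)=g_h'(\sqrt y)=2\int_0^\infty h(x)\,x\rho(x)\,e^{-yx^2}\dd x .
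\]

\begin{lemma}\label{lem:zeros}
Let $h=\eta f+cx+\sum_j(\alpha_j\phi_j+\beta_jD\phi_j)$, with coefficients not all zero.
\begin{itemize}
\item[(a)] If $\eta\ne0$, then $Z(h)\le2k+1$. If $\eta=1$, $\beta=0$ and equality holds, then $c<0$, every $\alpha_j<0$, and every $w_j$ lies in the convex hull of $\operatorname{supp}\mu$.
\item[(b)] If $\eta=0$, then $Z(h)\le2k$, and equality forces $c\beta_j>0$ for every $j$.
\item[(c)] $Z(f+cx+\tilde cx^3+\sum_j\alpha_j\phi_j)\le2k+2$ for every $\tilde c$.
\item[(d)] For any of these functions $h$, $\hat g_h$ has at most $Z(h)$ zeros in $[0,\infty)$, with multiplicity.
\end{itemize}
\end{lemma}
\begin{proof}
Since $h(0)=0$, $Z(h)$ is at most the number of positive zeros of
\[
h'(\sqrt y)=\eta\int ve^{-v^2y}\dd\mu(v)+c+\sum_jw_j\big(\alpha_j+\beta_j-2\beta_jw_j^2y\big)e^{-w_j^2y}.
\]
The operator $R_w=-(\partial_y+w^2)$ multiplies $e^{-v^2y}$ by $v^2-w^2$. By Rolle's theorem it removes at most one zero.

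(a) Applying $R_0\prod_jR_{w_j}^2$ leaves $\eta$ times the Laplace transform of a nonzero positive measure, which has no zeros. Let $\eta=1$ and $\beta=0$. We still obtain a measure of one sign if we omit $R_0$ when $c\ge0$, omit $R_{w_j}^2$ when $\alpha_j\ge0$, or omit one $R_{w_j}$ when $w_j$ is outside the convex hull. Each case gives $Z(h)\le2k$.

(b) A nonzero exponential polynomial with $p$ coefficients has at most $p-1$ zeros. So $Z(h)\le2k$, and equality needs $c\beta_j\ne0$. In that case $R_{w_j}\prod_{i\ne j}R_{w_i}^2$ leaves a function with a zero. This function is $-C_1c+C_2\beta_je^{-w_j^2y}$ with $C_1,C_2>0$.

For (c), apply $R_0^2\prod_jR_{w_j}^2$. For (d), apply $\prod_iR_{x_i}$ to $\hat g_h$, where the $x_i$ are the sign changes of $h$.
\end{proof}

By (b), $V$ and $V_j$ are Chebyshev spaces on $(0,\infty)$. We use the standard fact \cite{KS} that a nonzero analytic function orthogonal to a Chebyshev space of dimension $p$ has at least $p$ sign changes inside the support of the weight.

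\begin{definition}
A \textbf{regular point} is an axial $\xi$ with $0<w_1<\dots<w_k$ whose residual $r=f-cx-\sum a_j\phi_j$ is orthogonal to $V$. A \textbf{boundary residual} is a function $r=f-cx+\hat ax^3/3-\sum_{j=2}^ka_j\phi_j$, with $\hat a,a_j>0$ and $0<w_2<\dots<w_k$, that is orthogonal to $x$, $x^3$ and to $\phi_j,D\phi_j$ for $j\ge2$.
\end{definition}

For any residual $r$ we write $g=g_r=g_1v+g_3v^3+g_5v^5+O(v^7)$.

\begin{lemma}\label{lem:signs}
At a regular point, $r$ has exactly $2k+1$ positive zeros, all simple and inside the support of $\rho$. Moreover $c>0$, $a_j>0$, $g\ge0$ on $[0,\infty)$, $g''(w_j)>0$ and $g_3>0$. For a boundary residual, $g_5>0$.
\end{lemma}
\begin{proof}
Orthogonality gives $2k+1$ sign changes, and Lemma~\ref{lem:zeros}(a) gives the claims on $r,c,a_j$. Both $g$ and $g'$ vanish at $0,w_1,\dots,w_k$, and $g'$ also vanishes between consecutive points of this list. These are $2k+1$ zeros of $\hat g_r$. By (d) they are simple and there are no others. Hence $g_3\ne0$, $g''(w_j)\ne0$, and $g$ does not change sign on $(0,\infty)$. The sign is positive because $\int g\dd\mu=\ip rf=\|r\|^2$.

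For a boundary residual, (c) and (d) allow $\hat g_r$ at most $2k$ zeros. It has a zero of order at least two at $0$, and $2k-2$ others. The same argument gives $g_5>0$.
\end{proof}

\subsection{Stability and Uniqueness}\label{sec:unique}
We need an elementary inequality. Let $p$ be log-concave on $\R$, and let $\Phi\in C^1(\R)$ have finitely many zeros, with $\Phi p$ and $\Phi'p$ integrable. Then
\begin{equation}\label{eq:lc}
\int\Phi p=0\ \text{ and }\ (t-t_*)\Phi(t)\ge0\text{ for all }t\qquad\Longrightarrow\qquad\int\Phi'p\ge0 .
\end{equation}
Indeed, $t_*$ lies inside the support of $p$. Let $\lambda$ be a supergradient of $\log p$ at $t_*$. The measure $\mathrm dp-\lambda p\dd t$ is nonnegative to the left of $t_*$ and nonpositive to the right, and $\int\Phi'p=-\int\Phi\,(\mathrm dp-\lambda p\dd t)$. The inequality is strict if $p$ is integrable and the zeros of $\Phi$ lie inside its support, since this measure is then nonzero and has no atom at those zeros.

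\begin{lemma}\label{lem:hess}
A regular point is a critical point of $F_k$ with positive definite Hessian, including the non-axial directions.
\end{lemma}
\begin{proof}
By the symmetry $\mathcal R$, the point is critical and the Hessian splits into an axial and a transversal block. The transversal block is the tensor product of $\E x'x'^T$ with the form
\begin{equation}\label{eq:trans}
\Big\|b_0+\sum_ja_jb_j\sigma'(w_jx)\Big\|^2-\sum_ja_jb_j^2\ip r{\sigma''(w_jx)} .
\end{equation}
Since $\sigma''(w_jx)=-2D\phi_j\perp r$, this form is positive definite.

In the axial coordinates $(c,a_j,\log w_j)$, a variation of $u=f-r$ is an element $h\in V$. Let $\beta_j(h)$ be its coefficient of $D\phi_j$. The Hessian is
\[
\|h\|^2-\sum_j\gamma_j\beta_j(h)^2/a_j,\qquad \gamma_j=\ip r{D^2\phi_j}=w_j^2g''(w_j)>0 .
\]
Let $\psi_j\in V$ represent the functional $\beta_j$, and put $S_{ij}=\ip{\psi_i}{\psi_j}=\beta_i(\psi_j)$. Then $\|h\|^2\ge\beta^TS^{-1}\beta$, so it suffices that $S\operatorname{diag}(\gamma_j/a_j)$ has spectral radius below $1$. Since $\psi_j\perp V_j$, it has $2k$ simple zeros. By Lemma~\ref{lem:zeros}(b), its coefficient of $x$ and all $S_{ij}$ have the sign of $S_{jj}>0$. Thus the matrix is positive, and it suffices to prove $(S\gamma)_j<a_j$ for each $j$. Write $\psi=\psi_j$. Since $\ip{Du}\psi=a_j$,
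\begin{equation}\label{eq:dil}
(S\gamma)_j=\ip r{D\psi}=a_j-\ip{Df}\psi+\E[D(r\psi)] .
\end{equation}

The function $g_\psi$ vanishes at $0,w_1,\dots,w_k$. So does its derivative, except that $w_jg_\psi'(w_j)=1$. With Rolle's theorem this accounts for all $2k$ possible zeros of $\hat g_\psi$. Hence $(v-w_j)g_\psi(v)\ge0$. Also $\int g_\psi\dd\mu=\ip\psi f=\ip\psi u=0$. By \eqref{eq:lc} in the variable $\log v$,
\[
\ip{Df}\psi=\int vg_\psi'(v)\dd\mu\ge0 .
\]

For every $\lambda$, the function $r-\lambda\psi$ is orthogonal to $V_j$. It has at least $2k$ sign changes and at most $2k+1$ zeros, so it has no multiple zero. Neither has $\psi$. Therefore $r'\psi-r\psi'$ does not vanish on $(0,\infty)$, and the zeros of $\psi$ interlace the zeros $y_1<\dots<y_{2k+1}$ of $r$. For large $x$ we have $\psi>0$, and $r<0$ because $f(x)=o(x)$. It follows that $r'(y_i)\psi(y_i)<0$ for all $i$.

Write $\psi=\sum_i\psi(y_i)L_i$ in the Lagrange basis of $V$. Each function $\psi(y_i)rL_i$ has mean zero and changes sign on $(0,\infty)$ only at $y_i$, from positive to negative. The function $e^t\rho(e^t)$ is log-concave and integrable, so the strict form of \eqref{eq:lc} gives $\E[D(r\psi)]<0$. Now \eqref{eq:dil} yields $(S\gamma)_j<a_j$.
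\end{proof}

\begin{lemma}\label{lem:unique}
For each $k$ there is at most one regular point.
\end{lemma}
\begin{proof}
Suppose there are two, so that $k\ge1$. By Lemma~\ref{lem:hess} and the implicit function theorem, both persist when $\mu$ is restricted to a large compact interval $[v_0,v_1]$ inside its support. Let $\mu_\delta$ be the restriction to $[v_0,v_0+\delta]$, normalized to mass one. Normalization only rescales $c$ and the $a_j$.

For $\delta$ in a compact subset of $(0,v_1-v_0]$, the regular points form a compact set. Indeed, the nodes lie in $[v_0,v_1]$, and the positive numbers $c,a_j$ are bounded because $\ip ux=\ip fx$. If a weight $a_j$ vanished or two nodes merged in a limit, the limit of $\hat g_r$ would have at most $2k-1$ zeros by Lemma~\ref{lem:zeros}. But it inherits $2k+1$ zeros, with multiplicity. Compactness and Lemma~\ref{lem:hess} show that the number of regular points is independent of $\delta$. It remains to show that it is at most one for small $\delta$.

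For small $\delta$, every signed measure $\nu$ with at most $2k$ atoms in $[v_0,v_0+\delta]$ satisfies
\begin{equation}\label{eq:mom}
\max_{i<2k}\Big|\int(v-v_0)^i\dd\nu\Big|\le C\inf_c\Big\|cx+\int\sigma(vx)\dd\nu(v)\Big\| .
\end{equation}
To see this, apply Newton's interpolation formula to $v\mapsto\sigma(vx)$ at $2k$ points containing the atoms. The divided differences converge to $\partial_v^i\sigma(v_0x)/i!$, and these functions together with $x$ are linearly independent.

For a regular point put $\nu=\sum a_j\delta_{w_j}$ and $\Pi(v)=\prod_j(v-w_j)$. Hermite interpolation at the $w_j$ gives $\|r\|=\operatorname{dist}(f,V)\le C\delta^{2k}$, and then $|g|\le C\delta^{2k}\Pi^2$ on $[v_0,v_0+\delta]$. The $k$-point Gauss rule of $\mu_\delta$ also reproduces $f$ up to $O(\delta^{2k})$. By \eqref{eq:mom}, the moments of $\nu-\mu_\delta$ of order below $2k$ are $O(\delta^{2k})$. Hence
\[
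\int Q^2\dd\nu\ge C^{-1}\delta^{2k-2}|Q|^2\qquad\text{if }\deg Q<k,
\]
where $|Q|$ is the norm of the coefficients in powers of $v-v_0$.

Mark a second regular point by tildes. Put $Q=\Pi-\tilde\Pi$ and
\[
J=\int\Pi^2\dd\tilde\nu+\int\tilde\Pi^2\dd\nu=\int Q^2\dd(\nu+\tilde\nu)=\int Q(\Pi+\tilde\Pi)\dd(\tilde\nu-\nu).
\]
Then $C^{-1}\delta^{2k-2}|Q|^2\le J\le C|Q|\,\|u-\tilde u\|$, so $J\le C\delta^{2-2k}\|u-\tilde u\|^2$. On the other hand,
\[
\|u-\tilde u\|^2=\ip r{\tilde u}+\ip{\tilde r}u=\int g\dd\tilde\nu+\int\tilde g\dd\nu\le C\delta^{2k}J .
\]
For small $\delta$ this forces $u=\tilde u$.
\end{proof}

\subsection{No Escape to Infinity}
The sublevel sets of $F_k$ need not be bounded. A neuron can turn into a step function as $w\to\infty$, or into a cubic as $w\to0$ and $a\to\infty$. The next lemma shows that the flow does neither.

\begin{lemma}\label{lem:flow}
A solution of \eqref{eq:axial} that starts with all $a_j,w_j>0$ and $F_k<E_{k-1}^+$ is bounded. After relabeling the neurons, all its limit points are regular points.
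\end{lemma}
\begin{proof}
The loss stays below $E_{k-1}^+$ by a fixed margin. So no $a_j$ or $w_j$ can vanish and no two nodes can meet. Order them as $w_1<\dots<w_k$, and put $\hat a_j=a_j\min(w_j,1)^3$.

Let $p=\gamma x-x^3$ be orthogonal to $x$. The function $xp$ has mean zero and changes sign once on $(0,\infty)$, from positive to negative, while $\sigma(vx)/x$ decreases. Hence $g_p(v)>0$ for $0<v\le\infty$. Also $g_p(v)\sim v^3\|p\|^2/3$ as $v\to0$. Since $\sum_ja_jg_p(w_j)=\ip pu$ is bounded, the $\hat a_j$ are bounded. So is $c+\sum_{w_j\le1}a_jw_j$, because $\|u\|$ is bounded.

The margin gives three lower bounds. First, the $\hat a_j$ are bounded below, since neuron $j$ is within $C\hat a_j$ of a linear function. Second, $w_2$ is bounded below, since up to a linear function and an error $O(w_2^2)$ the first two neurons can be replaced by one. Third, the gaps between $w_2,\dots,w_k$ are bounded below, since two close neurons can be merged.

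\emph{The largest node is bounded.} If $w_k>1$, then $r(x)\le f(x)+C(x+x^3)-a_k\sigma(w_kx)$ for $x>0$. The function $f$ is continuous with $f(0)=0$ and has at most linear growth. The density $\rho$ is bounded, and is continuous and positive at $0$. Therefore
\begin{equation}\label{eq:push}
w_k^2g'(w_k)=2\int_0^\infty r(y/w_k)\,y\sigma'(y)\,\rho(y/w_k)\dd y<0
\end{equation}
once $w_k$ exceeds a fixed constant. As $\dot w_k=a_kg'(w_k)$, the node $w_k$ is bounded.

\emph{The smallest node is bounded below.} Write $(a,w)=(a_1,w_1)$. The quantity $c+aw$ is bounded. For small $w$ we thus have $a\asymp w^{-3}$ and $P(c)\asymp w^{-2}$. The dissipation
\[
\mathcal D=-\dot F_k=P(c)g_1^2+\sum_j\big(g(w_j)^2+a_j^2g'(w_j)^2\big)
\]
is integrable in time, and $|g_1|\le Cw\sqrt{\mathcal D}$. In the derivative of $U=3a^2-w^2+P(c)$ the coefficient $g_3$ cancels:
\begin{equation}\label{eq:U}
\dot U=4(c+aw)g_1-4aw^5\big(g_5+O(w^2)\big)\le Cw\sqrt{\mathcal D}-4\hat a_1w^2\big(g_5+O(w^2)\big).
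\end{equation}
We claim that, for some $C'$, $\dot U\le C'\mathcal D$ whenever $w\le1/C'$. Otherwise there is a sequence of times with $w\to0$, $\dot U>0$ and $\mathcal D=o(\dot U)$. By \eqref{eq:U}, $\mathcal D=o(w^2)$. Then $g_1=o(w^2)$ and $g'(w)=o(w^4)$, so $g_3\to0$. Also $g(w_j),g'(w_j)\to0$ for $j\ge2$. Along a subsequence, $r$ therefore converges to a boundary residual with loss below $E_{k-1}^+$. By Lemma~\ref{lem:signs}, $g_5$ has a positive limit. Then \eqref{eq:U} gives $\dot U<0$, a contradiction.

The function $U$ is bounded where $w\ge1/C'$, and $\int\mathcal D<\infty$. So $U$ is bounded, and hence so is the solution. Its limit points are critical and have loss below $E_{k-1}^+$. They thus have positive weights and distinct positive nodes, and are regular.
\end{proof}

\begin{theorem}\label{thm:land}
Assume (A1) and (A2). For each $k\ge0$ there is a regular point $\xi_k$, with linear coefficient $c_k$ and residual $r_k$, such that:
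\begin{itemize}
\item[(P1)] all $a_j>0$, $0<c_k\le c_0$, and $\kappa_k:=-\frac13\ip{r_k}{x_1^3}>0$;
\item[(P2)] the Hessian of $F_k$ at $\xi_k$ is positive definite;
\item[(P3)] $F_k(\xi_k)=E_k^+$ and, for $k\ge1$, every solution as in Lemma~\ref{lem:flow} converges to $\xi_k$ after relabeling.
\end{itemize}
Moreover $u_k=f-r_k$ is the unique minimizer in \eqref{eq:class}, and $E_k=E_k^+$ decreases strictly to $0$.
\end{theorem}
\begin{proof}
The point $\xi_0$ is the linear fit. Given $\xi_{k-1}$, adding a small neuron lowers the loss because $\kappa_{k-1}=g_3>0$. So $E_k^+<E_{k-1}^+$. Lemmas~\ref{lem:flow} and~\ref{lem:unique}, applied in particular to almost minimizing initial points, give $\xi_k$ and (P3). Lemmas~\ref{lem:signs} and~\ref{lem:hess} give (P1) and (P2), where $c_k\le c_0$ follows from $\ip{u_k}x=\ip fx$. Discretizing $\mu$ shows $E_k^+\to0$.

Now let $u=cx+u_+-u_-$ be as in \eqref{eq:class}, where $u_\pm$ have positive weights and nodes. Let $E(\tau)$ denote $E_k^+$ for the target $f+\tau u_-$. Lemmas~\ref{lem:zeros}, \ref{lem:signs} and~\ref{lem:flow} do not use log-concavity. Applying Lemma~\ref{lem:flow} with the least number of neurons that gives the infimum $E(\tau)$, we find regular points with loss arbitrarily close to $E(\tau)$. Their residuals satisfy $\ip r{u_-}\ge0$, since $g\ge0$. Hence $E(\tau-\eta)\le E(\tau)+\eta^2\|u_-\|^2/2$ for $0<\eta\le\tau$. Summing over small steps gives $E_k^+=E(0)\le E(1)\le\mathcal L(u)$. So $E_k=E_k^+$. Since $E_k<E_{k-1}$, every minimizer comes from a regular point, and it is unique.
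\end{proof}

\section{Training Dynamics on the Staircase}\label{sec:dyn}
We now prove (i) and (ii). We use only (A1), (A3), the properties (P1)--(P3) for $k\le K+1$, and the fact that $f$ is an odd function of $x_1$. The argument applies to both activations. Put $N=\log n$ and $T=n/N^2$. We write a generic neuron as $z=(a,w,w')$, where the scalar $w$ multiplies $x_1$.

\subsection{Dormant and Active Neurons}
Let $r=f-u$ and $\ell=\E[rx]\in\R^d$, and put
\[
A(\ell)=\begin{pmatrix}0&\ell^T\\ \ell&0\end{pmatrix},\qquad B_\vartheta=e^{\vartheta A(e_1)},\qquad X(z)=(w^3,\,3aw^2,\,0).
\]
Thus $B_\vartheta$ is a hyperbolic rotation of the $(a,w)$-plane. Since $\|r\|$ is bounded along the flow, $|\dot z|\le C|z|$ and $|\dot z-A(\ell)z|\le C|z|^3$. The function $r_k$ is orthogonal to $1,x_1,x_1^2$, so Taylor expansion gives, more precisely,
\begin{equation}\label{eq:small}
\dot z=A(\ell)z+\kappa_kX(z)+O\big((\|r-r_k\|+|z|^2)|z|^3\big).
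\end{equation}

Declare $k$ neurons \emph{active} and the rest \emph{dormant}. With sums over the dormant neurons, let
\[
G=\sum z_jz_j^T=\begin{pmatrix}G_{aa}&c^T\\ c&G_{ww}\end{pmatrix},\qquad \mm=\sum|z_j|^4 .
\]
The dormant neurons contribute $c\cdot x+O(\mm)$ to $u$. Let $\xi$ consist of $c$ and the active neurons. While $\xi$ and $G$ are bounded,
\begin{equation}\label{eq:red}
\begin{gathered}
\dot G=A(\ell)G+GA(\ell)+O(\mm),\qquad \ell=-\nabla_cF_k(\xi)+O(\mm),\\
\dot\xi=-\operatorname{diag}(G_{aa}I+G_{ww},\,I)\,\nabla F_k(\xi)+O(\mm).
\end{gathered}
\end{equation}
Dropping the errors gives the \emph{reduced system}. The set where $\xi$ is axial and $G=s^2B_{2\vartheta}$ is invariant for it. On this set $c=s^2\sinh2\vartheta$ and $\ell=\dot\vartheta e_1$, and the reduced system is exactly \eqref{eq:axial}. Define $\vartheta_k$ by $s^2\sinh2\vartheta_k=c_k$, and let $G_k=s^2B_{2\vartheta_k}$.

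\begin{lemma}\label{lem:slave}
Let $e=|\xi-\xi_k|+\mm$. There is $\gamma>0$ such that, while $(\xi,G)$ stays in a fixed small neighborhood of $(\xi_k,G_k)$, we have $|\ell|+\|r-r_k\|+|\dot G|\le Ce$ and
\[
|\xi(t)-\xi_k|\le C\exp(-\gamma(t-t'))\,|\xi(t')-\xi_k|+C\int_{t'}^t\exp(-\gamma(t-\tau))\,\mm(\tau)\dd\tau .
\]
\end{lemma}
\begin{proof}
The first bound follows from $\E[r_kx]=0$. By (P2), $W=(F_k-F_k(\xi_k))^{1/2}$ is comparable to both $|\xi-\xi_k|$ and $|\nabla F_k|$. Hence \eqref{eq:red} gives $\dot W\le-\gamma W+C\mm$.
\end{proof}

The flow $\dot z=\kappa X(z)$ can be solved exactly. The quadratic form $q(z)=w(w+\sqrt3a)$ satisfies $\dot q=\sqrt3\kappa q^2$. If $q\le0$, then $aw\le0$ and $|z|$ never increases. On the cone $\mathcal C=\{w>0,\ q>0\}$ we use the coordinates
\[
h=\frac1{\sqrt3\,q}>0,\qquad p=(p_0,p')=\Big(1-\frac{\sqrt3a}{w},\ \sqrt h\,w'\Big),\quad p_0<2 .
\]
We call $h$ the \emph{clock}. The vector $p$ depends only on the direction of $z$. The flow becomes
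\begin{equation}\label{eq:exact}
\dot h=-\kappa,\qquad \dot p_0=-\frac\kappa h\,p_0,\qquad \dot p'=-\frac\kappa{2h}\,p' .
\end{equation}
So the solution blows up at time $h(0)/\kappa$, along the ray $p=0$.

\begin{lemma}\label{lem:clock}
Consider a neuron of the network on $[t',t'']$, with $z(t')\in\mathcal C$ and $p(t')$ in a fixed compact subset of $\{p_0<2\}$. If $\omega=\int_{t'}^{t''}|\ell|+\sup_{[t',t'']}(\|r-r_k\|+|z|^2)$ is small enough, then $z$ stays in $\mathcal C$, $h\asymp|z|^{-2}$, and
\begin{align}
\dot h&=-\kappa_k+\ell\cdot\Psi(z)+O(\|r-r_k\|+|z|^2),\label{eq:c1}\\
h(t)&=(1+O(\omega))\,h(t')-(1+O(\omega))\,\kappa_k(t-t'),\label{eq:c2}\\
|p(t)|&\le C|p(t')|\,(h(t)/h(t'))^{1/4}+C\omega,\label{eq:c3}\\
|z(t)|^2&\le C\big(|z(t'')|^{-2}+t''-t\big)^{-1}.\label{eq:c4}
\end{align}
Here $\Psi$ is smooth on $\mathcal C$ and homogeneous of degree $-2$, and $|\Psi(z(t))|\le Ch(t)$.
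\end{lemma}
\begin{proof}
While $p$ is in a compact set, \eqref{eq:small} gives \eqref{eq:c1}, and it gives the equations for $p$ in \eqref{eq:exact} with errors $O(|\ell|+\omega/h)$. So, up to $O(\omega)$, each component of $p(t)$ is its initial value times $\exp(-\int\kappa_k/h)$ or $\exp(-\int\kappa_k/2h)$. For small $\omega$ this keeps $p$ in a compact set. An integrating factor in \eqref{eq:c1} gives \eqref{eq:c2}, and the same formula on $[t,t'']$ gives \eqref{eq:c4}. Dividing \eqref{eq:c1} by $h$ gives $\int_{t'}^t\kappa_k/h\ge\frac12\log(h(t')/h(t))-C\omega$, which proves \eqref{eq:c3}.
\end{proof}

\subsection{The Limit Process}\label{sec:limit}
The form $q\circ B_{\vartheta_0}$ has exactly one positive eigenvalue $\lambda_+$. Put
\[
q_*=2s^2\lambda_+,\qquad \tau_*=\frac1{\sqrt3\,\kappa_0q_*},\qquad H_j=\frac{\log(\Gamma_j/\Gamma_1)}{\sqrt3\,q_*},
\]
where $\Gamma_1<\Gamma_2<\cdots$ is a Poisson process of rate one. For $j\ge2$ let $\hat y_j^{0}\in\mathcal C$ be the point with $p=0$ and clock $H_j$. For $k=1,2,\dots$ set
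\[
y_j^k=B_{\vartheta_k-\vartheta_{k-1}}\hat y_j^{k-1},\qquad \Delta_k=\min_jh(y_j^k)/\kappa_k .
\]
Then discard the minimizing index, and obtain $\hat y_j^k$ by moving each remaining $y_j^k$ along $\dot y=\kappa_kX(y)$ for time $\Delta_k$.

\begin{lemma}\label{lem:process}
Almost surely, for each $k\le K+1$, all $y_j^k$ lie in $\mathcal C$, $y_j^k\to0$ as $j\to\infty$, and the minimizing index is unique.
\end{lemma}
\begin{proof}
Let $\vartheta_*=\operatorname{artanh}(1/\sqrt3)$, so that $\sinh4\vartheta_*=4\sqrt3$. By (A3) and (P1), $0<\vartheta_k\le\vartheta_0\le2\vartheta_*$. The angle $\operatorname{artanh}(a/w)$ starts at $\vartheta_*$. The map $B_\vartheta$ adds $\vartheta$ to it, and the flow moves it towards $\vartheta_*$. By induction, the angle of $y_j^k$ lies in the convex hull of the numbers $\vartheta_*+\vartheta_k-\vartheta_i$, $i<k$. All of these exceed $-\vartheta_*$. So the directions stay in a compact subset of $\mathcal C$, and each rotation changes the clocks by bounded factors. As $H_j\to\infty$, we get $h(y_j^k)\to\infty$.

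Both operations are rational in $(h,p_0)$. Given the list of discarded indices, $h(y_j^k)$ is therefore a rational function of $H_j$ and the discarded $H_i$. This function is the same for all remaining $j$, and it tends to infinity with $H_j$. Finitely many $H_j$ have a joint density, so ties have probability zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The assertions on $u_k$ and $E_k$ are in Theorem~\ref{thm:land}. Let $\zeta_j=\sqrt n\,z_j(0)$ and $q_j=q(B_{\vartheta_0}\zeta_j)$. Diagonalizing the form gives $\mathbb P(q_j>t)\sim Ct^{-1/2}\exp(-t/q_*)$. Relabel the neurons so that $q_1\ge q_2\ge\cdots$. The Poisson limit theorem for extremes \cite{Resnick} gives, jointly in distribution,
\[
q_1/N\to q_*,\qquad (q_1-q_j)/q_*\to\log(\Gamma_j/\Gamma_1),\qquad \max_j|\zeta_j|^2/N\to2s^2 .
\]
In probability, $n^{1/3}|G(0)-s^2I|\to0$, and $n^{-1}\sum_j\exp(|\zeta_j|^2/4s^2)$ converges to a constant. By Skorokhod's theorem we may assume that all these limits hold almost surely. The rest of the proof is deterministic. We may pass to subsequences, since the limits asserted in the theorem do not depend on them.

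Replacing $z_j$ by $-z_j$ changes neither $u$ nor the spectrum of $M_u$. So we assume that every $B_{\vartheta_0}\zeta_j$ has $w\ge0$.

Consider sequences of times at which $k$ neurons are active, $(\xi,G)\to(\xi_k,G_k)$ and $\mm=O(1/n)$. Such a sequence is called
\begin{itemize}
\item a \emph{$k$-th entry} if $\sup_j|\sqrt Tz_j-y_j^k|\to0$ over the dormant neurons;
\item a \emph{$k$-th exit} if one dormant neuron $i$ has $|z_i|^2=N^3/n$ and $p(z_i)\to0$, and $\sup_{j\ne i}|\sqrt Tz_j-\hat y_j^k|\to0$ over the other dormant neurons.
\end{itemize}

\emph{Step 1: the linear fit.} Take all neurons dormant. The reduced solution from $s^2I$ is $s^2B_{2\vartheta(t)}$, where $\dot\vartheta=\|x_1\|^2(c_0-s^2\sinh2\vartheta)$. So $\vartheta(t)\to\vartheta_0$ exponentially. Also $|z_j(t)|\le\exp(Ct)|z_j(0)|$. Let $t'$ be a small fixed multiple of $N$. By Gr\"onwall's inequality there is $\iota\in(0,1)$ such that $G$ is within $n^{-\iota}$ of the reduced solution on $[0,t']$, and
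\[
|G(t')-G_0|\le n^{-\iota},\qquad |z_j(t')-B_{\vartheta_0}z_j(0)|\le n^{-\iota}|z_j(0)|\quad\text{for all }j .
\]

\emph{Step 2: the first plateau.} Let $t''$ be the first time after $t'$ at which some $|z_j|^2=N^3/n$, or $2\tau_*n/N$ if that is earlier. Suppose for the moment that $\int_{t'}^t|\ell|\le1$ and that Lemma~\ref{lem:slave} applies. We have $\frac{\mathrm d}{\mathrm dt}|z|\le|\ell||z|+C|z|^3$. So for a small constant $\eta$, the neurons with $|\zeta_j|^2\le\eta N$ grow by a bounded factor before $t''$. There are $O(n^{1-\eta/4s^2})$ other neurons, each with $|z_j|^4\le N^6/n^2$. Hence $\mm=O(1/n)$, and Lemma~\ref{lem:slave} gives
\begin{equation}\label{eq:first}
\sup e=O(n^{-\iota}),\qquad \int e=O(1/N).
\end{equation}
By continuity, the two temporary assumptions and \eqref{eq:first} hold on all of $[t',t'']$.

The rescaled neurons $\tilde z_j(\tau)=\sqrt{n/N}\,z_j(t'+\tau n/N)$ solve $\dot y=\kappa_0X(y)$ up to errors of integral $o(1)$, as long as they are bounded. They start within $o(1)$ of the compact set $B_{\vartheta_0}\{|\zeta|^2\le2s^2\}\cap\{w\ge0\}$. On this set $q$ attains its maximum $q_*$ at a single point $y_*$. The solution from $y_*$ blows up at time $\tau_*$, and all other solutions exist for longer. For fixed $j$ we have $q_j/N\to q_*$, so $\tilde z_j(0)\to y_*$.

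Fix a compact neighborhood $\mathcal U\subset\mathcal C$ of $y_*$. By compactness there is $\eta'>0$ such that the neurons starting outside $\mathcal U$ satisfy $|z_j|^2=O(N/n)$ up to time $\min(t'',(\tau_*+\eta')n/N)$. Lemma~\ref{lem:clock} applies to those starting in $\mathcal U$. By \eqref{eq:c2}, $t''=(\tau_*+o(1))n/N$, and at time $t''$ one of them has clock $O(n/N^3)$.

We need these clocks $h_j=h(z_j)$ to precision $o(T)$. Integrating \eqref{eq:c1} gives
\[
h_j(t'')=\frac n{\sqrt3\,q_j}-\kappa_0(t''-t')+J_j+o(T),\qquad J_j=\frac nN\int_{t'}^{t''}\ell\cdot\Psi(\tilde z_j)\dd t ,
\]
uniformly in $j$. By \eqref{eq:first}, $J_j=O(T)$ uniformly. For fixed $j$, both $\tilde z_j$ and $\tilde z_1$ converge to the solution from $y_*$, locally uniformly on $[0,\tau_*)$. Also $|\Psi|\le C(\tau_*-\tau)+o(1)$ along both. So $\sup|\Psi(\tilde z_j)-\Psi(\tilde z_1)|\to0$, and $J_j-J_1=o(T)$. Therefore
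\[
(h_j-h_1)(t'')/T\to H_j\quad\text{for fixed }j .
\]
As the $q_j$ are ordered, the same quantity is at least $H_{j_0}-C-o(1)$ for all $j\ge j_0$ starting in $\mathcal U$. Thus neuron $1$ is the one that reaches the threshold, and $h_1(t'')=o(T)$. By \eqref{eq:c3}, $p(z_j(t''))\to0$ for fixed $j$. Finally, $\limsup_n\max_{j\ge j_0}T|z_j(t'')|^2\to0$ as $j_0\to\infty$. So $t''$ is a $0$-th exit.

\emph{Step 3: from an entry to an exit.} Let $t'$ be a $k$-th entry, $k\ge1$, and let $i$ be the index that defines $\Delta_k$. By Lemma~\ref{lem:process}, the solutions of $\dot y=\kappa_kX(y)$ from the points $y_j^k$, $j\ne i$, are bounded by some $C_1$ on an interval $[0,\Delta_k+\eta]$. Let $t''$ be the first time at which $|z_i|^2=N^3/n$, or $t'+(\Delta_k+\eta)T$ if that is earlier.

Suppose for the moment that $\int|\ell|\le1$, that Lemma~\ref{lem:slave} applies, and that $\sqrt T|z_j|\le C_1+1$ for dormant $j\ne i$. These neurons then grow by a bounded factor. So $\mm=O(1/n)$ and $\sup e+\int e\to0$. By \eqref{eq:small}, the functions $\sqrt Tz_j(t'+\tau T)$ converge to the above solutions, uniformly in $j\ne i$. Hence the temporary assumptions persist up to $t''$. By Lemma~\ref{lem:clock}, $t''-t'=(\Delta_k+o(1))T$ and $p(z_i(t''))\to0$. So $t''$ is a $k$-th exit.

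\emph{Step 4: one neuron escapes.} Let $t''$ be a $k$-th exit. We follow $z=z_i$ until $|z|=\varrho$. While Lemmas~\ref{lem:slave} and~\ref{lem:clock} apply, the elapsed time is $O(n/N^3)=o(T)$. The other dormant neurons then change by a bounded factor, so $\mm=|z|^4+O(1/n)$. By \eqref{eq:c4}, $\int_{t''}^t\mm\le C|z(t)|^2+o(1)$. The two lemmas give
\begin{equation}\label{eq:esc}
\int_{t''}^te+|\xi(t)-\xi_k|+|G(t)-G_k|+|p(z(t))|\le C|z(t)|^2+o(1).
\end{equation}
The constant $C$ depends only on the data and $k$. So for small $\varrho$ both lemmas remain applicable, and $z$ reaches the norm $\varrho$ after a time comparable to $n/N^3$. That moment is $t_{k+1}$.

Shift $t_{k+1}$ to time $0$, and put $G^-=G-zz^T$. On bounded time intervals, $G^-$, $z$ and the old active neurons solve the reduced system with $k+1$ neurons up to $O(1/n)$. Along a subsequence they converge locally uniformly to a solution on $\R$. For $t\le0$ this solution satisfies \eqref{eq:esc} with $t''=-\infty$ and without the term $o(1)$. By \eqref{eq:c4}, $z(t)\to0$ as $t\to-\infty$.

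We claim that this solution is axial. For $t\le0$ we keep the variables $(\xi,G,z)$ in which $z$ counts as dormant, so that $e=|\xi-\xi_k|+|z|^4$. The variables that change sign under $\mathcal R$ are the transversal part $Y$ of $\xi$, the part $Y_1$ of $G_{ww}$ that couples $x_1$ with $x'$, and $p'(z)$. Let
\[
\mathcal M=\sup_{t\le0}\,(|Y|+|Y_1|+|p'|).
\]
The errors in \eqref{eq:red} are now smooth functions of $(\xi,G,z)$ that vanish to fourth order at $z=0$. By symmetry, their transversal components vanish when $Y=Y_1=w'=0$, so these components are $O(|z|^4\mathcal M)$. The transversal part of $\nabla F_k$ is the transversal Hessian applied to $Y$, up to $O(|\xi-\xi_k||Y|)$. In the same way, \eqref{eq:small} gives $|\dot w'|\le C|z|(|Y|+e\mathcal M)$. Also $\dot h/h\le Ce$ by \eqref{eq:c1}. Thus
\[
\dot Y=-\mathcal HY+O(\varrho^2|Y|+e\mathcal M),\qquad |\dot Y_1|\le C(|Y|+e\mathcal M),\qquad \tfrac{\mathrm d}{\mathrm dt}|p'|\le C(|Y|+e\mathcal M).
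\]
By (P2), $\mathcal H$ is a product of two positive definite matrices, so its eigenvalues are positive. For small $\varrho$ we obtain $\sup|Y|+\int|Y|\le C\mathcal M\int e\le C\varrho^2\mathcal M$. Integrating the other two bounds from $-\infty$ gives $\mathcal M\le C\varrho^2\mathcal M$. For small $\varrho$, therefore, $\mathcal M=0$.

\emph{Step 5: the fall.} On the limit solution we now have $\ell=\ell_1e_1$ and $G^-=s^2B_{2\vartheta(t)}$, with $\vartheta(t)=\vartheta_k+\int_{-\infty}^t\ell_1$. So it solves \eqref{eq:axial} with $k+1$ neurons. It is not constant, and its loss tends to $E_k^+$ at $-\infty$. Hence at time $0$ its loss is below $E_k^+$, and by \eqref{eq:esc} its weights and nodes are positive. By (P3) it converges to $\xi_{k+1}$, and by (P2) it does so exponentially. In particular, $\int_\R|\ell_1|<\infty$ and $\int_\R\ell_1=\vartheta_{k+1}-\vartheta_k$.

Choose $b_n'\to\infty$ so slowly that $b_n'\le N$ and that the distance to the limit solution is $o(1/b_n')$ for $|t-t_{k+1}|\le b_n'$. By \eqref{eq:esc} and \eqref{eq:c4}, the integral of $|\ell|$ over $[t'',t_{k+1}-b_n']$ tends to $0$. The interval $[t'',t_{k+1}+b_n']$ has length $o(T)$, so the cubic terms of the remaining dormant neurons are negligible on it. Uniformly over these neurons,
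\[
z_j(t_{k+1}+b_n')=B_{\vartheta_{k+1}-\vartheta_k}z_j(t'')+o(|z_j(t'')|).
\]
With neuron $i$ declared active, $t_{k+1}+b_n'$ is a $(k+1)$-th entry.

\emph{Step 6: conclusion.} Repeating Steps 3--5 proves (ii). The estimates also show that, uniformly on $I_k$ and with $k$ active neurons, $(\xi,G)\to(\xi_k,G_k)$ and $\mm\to0$. At the left end of $I_k$ this follows from Step 1 or Step 5, and at the right end from \eqref{eq:esc} and \eqref{eq:c4}. Hence $u(t)\to u_k$.

The nonzero eigenvalues of $M_u$ are those of the operator $\sum_j\sigma(w_j\cdot x)\otimes\sigma(w_j\cdot x)$ on $L^2$. Replacing each dormant $\sigma(w_j\cdot x)$ by $w_j\cdot x$ changes it by $O(\mm)$. So, uniformly on $I_k$, it converges in norm to
\[
\sum_{l,m=1}^d(G_{k,ww})_{lm}\,x_l\otimes x_m+\sum_{j=1}^k\phi_j\otimes\phi_j ,
\]
where the $\phi_j$ are the neurons of $u_k$. The matrix $G_k$ is positive definite, and $x_1,\dots,x_d,\phi_1,\dots,\phi_k$ are linearly independent. This operator therefore has rank $d+k$. Taking $\epsilon_K$ to be the smallest nonzero eigenvalue of these operators for $k\le K$ proves (i). \qed

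\section{The Staircase for $\tanh$ Networks}\label{sec:tanh}
For Theorem~\ref{thm:tanh} it suffices to verify (P1)--(P3) for $k\le K+1$. Lemma~\ref{lem:zeros} is specific to the error function. We replace it by a count that allows a single large node.

\begin{lemma}\label{lem:theta}
Let $\Lambda(y)=\tanh(\sqrt y)/\sqrt y$. No derivative of $\Lambda$ vanishes on $[0,\infty)$. For each $m\ge0$, the functions $1,y,\dots,y^m,\Lambda,y\Lambda'$ span a Chebyshev space on $(0,\infty)$.
\end{lemma}
\begin{proof}
Partial fractions give $\Lambda(y)=\int_0^\infty e^{-ty}\Theta(t)\dd t$. Here, by Jacobi's identities,
\[
\Theta(t)=\sum_{j\in\mathbb Z}e^{-\pi^2(j+1/2)^2t}=\frac1{\sqrt{\pi t}}\prod_{j\ge1}(1-e^{-2j/t})(1-e^{-(2j-1)/t})^2 .
\]
This proves the first claim. Each factor is log-concave in $\log t$, and convolution preserves log-concavity. So $|\Lambda^{(i)}(y)|$ is log-concave in $\log y$. The function $y\Lambda^{(i+1)}/\Lambda^{(i)}$ is thus nonincreasing. It is analytic and nonconstant, so it is strictly decreasing. Hence the $(m+1)$-th derivative of a nontrivial combination of $\Lambda$ and $y\Lambda'$ has at most one zero. Rolle's theorem finishes the proof.
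\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
Let $\chi_\lambda(x)=\lambda^{-3/2}(\tanh(\sqrt\lambda x)-\sqrt\lambda x)$. It is smooth in $\lambda\ge0$, with $|\partial_\lambda^i\chi_\lambda(x)|\le C_i|x|^{2i+3}$, and $\partial_\lambda^i\chi_0$ is a nonzero multiple of $x^{2i+3}$. Changing $\alpha$ only rescales the regular points and boundary residuals. While studying these, we normalize $\alpha$ so that $f=\int\chi_\lambda\dd\mu_\delta(\lambda)$ modulo linear functions. Here $\mu_\delta$ is the dilation to $[0,\delta]$ of a fixed probability measure $\mu_1$ with infinite support. Gauss quadrature gives $E_{k-1}^+=O(\delta^{4k-4})$.

Let $k\ge1$. Along a sequence $\delta\to0$, consider regular points or boundary residuals with loss below $E_{k-1}^+$ and positive weights. Modulo linear functions, $f-r=\int\chi_\lambda\dd\nu$. The positive measure $\nu$ has atoms at $\lambda_j=w_j^2$, with $\lambda_1=0$ in the boundary case. After passing to a subsequence, each node either tends to $0$ (\emph{near}) or has a limit in $(0,\infty]$ (\emph{far}).

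Let $\Omega$ be the monic polynomial with a double zero at each positive near node, and a simple zero at $0$ in the boundary case. Put $m=\deg\Omega$ and $\eta=\int\Omega\dd\mu_\delta$, so that $\eta\ge C^{-1}\delta^m$. Let $V_0$ be the span of $x$ and the $m$ functions $\chi_{\lambda_j},\partial_\lambda\chi_{\lambda_j}$ that correspond to these zeros. It converges to the space $\mathcal P$ of odd polynomials of degree at most $2m+1$. By Hermite interpolation, $f=\eta(\bar\chi+o(1))$ modulo $V_0$, where $\bar\chi=\partial_\lambda^m\chi_0/m!$.

\emph{There are no far nodes.} The residual is orthogonal to $V_0$ and to the far neurons, so $\|r\|\le C\eta$. Interpret $\tanh(\infty\cdot x)$ as $\operatorname{sign}x$. A nonzero positive combination of functions $\tanh(Wx)$, $0<W\le\infty$, is bounded and analytic on $(0,\infty)$, so it is not an odd polynomial. By compactness, the far weights are therefore $O(\eta)$. Along a subsequence, $r/\eta\to\bar r$, which is an odd polynomial of degree exactly $2m+3$ minus a nonnegative combination of such functions. Thus $\bar r\ne0$. From $\|r\|=O(\delta^{2k-2})$ we get $m\ge2k-2$.

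If there is a far node, it is therefore the only one. Let $w_k\to W$ and $a_k/\eta\to\bar a$.
\begin{itemize}
\item If $W<\infty$, then $\bar r$ is orthogonal to $\mathcal P$, $\tanh(Wx)$ and $D\tanh(Wx)$. By Lemma~\ref{lem:theta} it has at least $m+3$ positive zeros. But $\bar r/x$ is a polynomial of degree $m+1$ in $y=x^2$ minus a multiple of $\Lambda(W^2y)$. By Rolle's theorem it has at most $m+2$.
\item If $W=\infty$, then $\bar r$ is orthogonal to $\mathcal P$ and $\operatorname{sign}x$, so it has at least $m+2$ positive zeros. This forces $\bar a>0$. The bounds on $\partial_\lambda^i\chi_\lambda$ give $|r+a_k\phi_k|\le C\eta(|x|+|x|^{2m+3})$. As in \eqref{eq:push}, we get $g'(w_k)<0$, whereas $g'(w_k)=0$.
\end{itemize}

\emph{Signs.} All nodes are near, so $r=\eta(\bar r+o(1))$, where $\bar r$ is the projection of $\bar\chi$ onto $\mathcal P^\perp$. Hermite interpolation gives, for $\lambda=o(1)$,
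\begin{equation}\label{eq:flat}
\gamma(\lambda):=\ip r{\chi_\lambda}=\eta\,\Omega(\lambda)\big(\|\bar r\|^2+o(1)\big).
\end{equation}
Since $g(v)=v^3\gamma(v^2)$, we obtain $g_3>0$ at regular points and $g_5>0$ for boundary residuals. The same computation with $\Omega=1$ gives $\kappa_0>0$.

\emph{Uniqueness.} At a regular point $\Omega=\Pi^2$, where $\Pi=\prod_j(\lambda-\lambda_j)$. Inequality \eqref{eq:mom} holds for $\chi_\lambda$ near $\lambda=0$, with the same proof. Comparison with the Gauss rule shows that the moments of $\nu-\mu_\delta$ of order below $2k$ are $O(\eta)$. The polynomial $\Pi^2/(\lambda_k-\lambda)$ has $\nu$-integral $0$. If $\lambda_k>\delta$, its $\mu_\delta$-integral is at least $\eta/\lambda_k$, which is impossible since $\lambda_k\to0$. So all nodes lie in $[0,\delta]$, and $\eta\asymp\delta^{2k}$. The part of the proof of Lemma~\ref{lem:unique} after \eqref{eq:mom} now applies with $\chi_\lambda$ in place of $\sigma(vx)$, and gives uniqueness.

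The moment bound also shows that $\nu$, dilated by $1/\delta$, converges to the Gauss rule of $\mu_1$. So the masses $\nu_j$ are comparable to $1$, and the gaps between $0,\lambda_1,\dots,\lambda_k$ are comparable to $\delta$. From $\ip rx=0$ we get $c=\int\lambda^{-1}\dd(\mu_\delta-\nu)+O(1)$. Gauss rules strictly underestimate the integral of $1/\lambda$, so $c\ge C^{-1}\delta^{-1}>0$. The bound $c\le c_0$ follows as before.

\emph{The Hessian.} After minimizing over the linear coefficient, the axial block in the coordinates $(\nu_j,\lambda_j)$ is
\[
\inf_b\Big\|bx+\sum_j(\alpha_j\chi_{\lambda_j}+\beta_j\partial_\lambda\chi_{\lambda_j})\Big\|^2-\sum_j\gamma''(\lambda_j)\beta_j^2/\nu_j .
\]
The first term is positive definite. It is at least $C^{-1}\delta^{4k-4}|\beta|^2$, by the confluent limit of \eqref{eq:mom} tested on $\Pi^2/(\lambda-\lambda_j)$. The second is $O(\delta^{4k-2}|\beta|^2)$ by \eqref{eq:flat}. For the transversal block \eqref{eq:trans}, apply Newton's formula to $\lambda\mapsto\sigma'(\sqrt\lambda x)$ at $0,\lambda_1,\dots,\lambda_k$. It bounds the first term below by $C^{-1}\delta^{2k}\sum a_j^2b_j^2$. The second is $O(\delta^{2k}\sum a_jb_j^2)$, and $a_j\asymp\delta^{-3/2}$. Both blocks are thus positive definite for small $\delta$.

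The sequence was arbitrary, so these conclusions hold for all $k\le K+1$ and all $\delta$ below some $\delta_K$. The proof of Lemma~\ref{lem:flow} uses the specific activation only through the inequality $g_5>0$ for boundary residuals with loss below $E_{k-1}^+$. Hence that lemma holds for $\tanh$ and every $\alpha>0$. The induction in Theorem~\ref{thm:land} gives (P1)--(P3), and Section~\ref{sec:dyn} applies.
\end{proof}

\section{Concluding Remarks}
In the setting of this paper, the loss and the $\epsilon$-rank move together for a specific reason. The bulk of a wide network acts as a linear function and supplies $d$ eigenvalues of the Gram matrix. The neurons with extreme initial weights leave the bulk one at a time. Each adds one eigenvalue and carries the network to the next best approximation. The long waits come from the small size of the initial neurons, and the pre-training strategies of \cite{YZZ,TYZZ} act on exactly this size.

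The experiments of \cite{YZZ} cover more than we have proved. Our results concern one hidden layer, gradient flow on the population loss, Gaussian initial weights and positive mixtures as targets. For $\tanh$, the admissible targets depend on the number of stairs. Deep networks, stochastic optimizers and oscillatory targets remain open. For any other odd target depending on $x_1$, Section~\ref{sec:dyn} shows that (A3) and the finite-dimensional properties (P1)--(P3) are sufficient for a staircase.

\begin{thebibliography}{99}
\bibitem{ABM} E. Abbe, E. Boix-Adsera and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055, 2023.
\bibitem{BMZ} R. Berthier, A. Montanari and K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055, 2023.
\bibitem{Braess} D. Braess. \emph{Nonlinear Approximation Theory}. Springer, 1986.
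\bibitem{BD} D. Braess and N. Dyn. On the uniqueness of generalized monosplines of least $L_p$-norm. \emph{Constr. Approx.} 2, 1986.
\bibitem{CLW} Z.-A. Chen, T. Luo and G. Wang. On multi-stage loss dynamics in neural networks: mechanisms of plateau and descent stages. arXiv:2410.20119, 2024.
\bibitem{GM} C. Gerbelot and J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869, 2026.
\bibitem{Glorot} X. Glorot and Y. Bengio. Understanding the difficulty of training deep feedforward neural networks. \emph{AISTATS}, 2010.
\bibitem{Jacot} A. Jacot, F. Ged, B. \c{S}im\c{s}ek, C. Hongler and F. Gabriel. Saddle-to-saddle dynamics in deep linear networks: small initialization training, symmetry, and sparsity. arXiv:2106.15933, 2021.
\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem{AGF} D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489, 2025.
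\bibitem{MMD} T. J. Logarajah, J. Knoblauch and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
\bibitem{Flat} F. Martinelli et al. Flat channels to infinity in neural loss landscapes. arXiv:2506.14951, 2025.
\bibitem{PF} S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
\bibitem{Ren} Y. Ren, E. Nichani, D. Wu and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
\bibitem{Resnick} S. I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem{SS} D. Saad and S. A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52, 1995.
\bibitem{TYZZ} T. Tang, J. Yang, Y. Zhao and Q. Zhu. Structured first-layer initialization pre-training techniques to accelerate training process based on $\varepsilon$-rank. arXiv:2507.11962, 2025.
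\bibitem{Town} J. Town, E. Boursier, B. Lewis, M. Englert and R. Lazic. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097, 2026.
\bibitem{YZZ} J. Yang, Y. Zhao and Q. Zhu. $\epsilon$-rank and the staircase phenomenon: new insights into neural network training dynamics. arXiv:2412.05144, 2024.
\end{thebibliography}

\end{document}
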